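# The Price of Coherence in Causal Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivalent identification formulas for a causal effect can have different condition numbers. They also differ in another respect. On perturbed data, some still return a table that obeys the equality constraints of the causal graph, and others do not. We call the former *coherent*, and ask what coherence costs in numerical stability.

We first show that a $\sqrt n$ gap between two formulas, found by Gordon, Kumar, Schulman and Srivastava, is forced by coherence. We then show that on $n$ binary variables the worst-case cost is a factor of $2^{n/2-O(\sqrt n)}$, and that it remains exponential when all confounded components have size at most four. In these examples the effect is a conditional probability, with condition number at most 2. Finally, we prove a dichotomy for all causal graphs. Either the graph has the equality constraints of a DAG without latent variables, and coherence costs a factor of at most $2n$, or some effect has only coherent formulas whose condition number grows polynomially with the size of the state spaces.

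## 1 INTRODUCTION

The **ID** algorithm [Shpitser and Pearl, 2006, Huang and Valtorta, 2006] expresses any identifiable causal effect in terms of the observed distribution $P$. In applications, the expression is evaluated at an approximation $\tilde P$ that lies off the model. Expressions that agree on the model then give different answers, and one has to choose among them.

Gordon et al. [2021] proposed the condition number as one criterion for this choice. Their example is the graph $M_k$ on $2k$ binary vertices, with edges $S_i\to X_i$ and $S_i\leftrightarrow S_{i+1}$. The effect of $S$ on $X$ is given by each of

$$f=\prod_{i=1}^k P(x_i\mid s_i)\qquad\text{and}\qquad g=P(\mathbf x\mid \mathbf s).$$

At the uniform distribution, $f$ has condition number $\Theta(\sqrt k)$, while $g$ has condition number at most 2.

However, $f$ has a property that $g$ lacks. The graph says that intervening on $S_1$ has no effect on $X_2$. The table returned by $f$ says the same, whatever the input. The table returned by $g$ typically reports an effect, and so contradicts the graph from which $g$ was derived. We call an expression *coherent* if its output always satisfies the equations that the graph imposes on the answer. Fitting the model and then computing the effect in the fitted model is the usual way to obtain this property. Can an expression be both coherent and well conditioned?

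**Our Contribution** To our knowledge, this question has not been studied. Theorem 2 shows that $f$ is exactly optimal among coherent expressions. Theorems 3 and 4 determine the exponential rate of the worst-case loss. Theorem 6 characterizes the graphs on which the loss is bounded independently of the state spaces. The lower bounds apply to every coherent expression, however it is derived. They rest on the fact that the derivative of such an expression acts as a linear projection, and some subspaces of $\ell_\infty^N$ admit no projection of small norm.

**Related Work** Schulman and Srivastava [2016] constructed instances of causal identification with condition number $\Omega(\exp(n^{0.49}))$. Gordon et al. [2021] proved the upper bound $n\exp(O(c\log c))$ for graphs with C-components of size at most $c$. Our examples show that no such bound holds for coherent expressions. Bellot [2026] shows that estimators which select a single model can be discontinuous in total variation, for continuous variables. Our variables are discrete, and our maps are smooth.

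We use the theory of nested Markov models [Tian and Pearl, 2002, Evans, 2018, Evans and Richardson, 2019, Richardson et al., 2023]. The closest structural result is due to Evans [2023]: a latent variable model equals a DAG model exactly when it has no inequality constraints. His proof locates Bell-type configurations in the graph, and our obstructions are relatives of these. It does not concern stability. Projection of frequencies onto no-signalling constraints is used in the analysis of Bell experiments [Lin et al., 2018]. Our tools for projections are classical [Sobczyk, 1941, Grünbaum, 1960, Rudin, 1962, Kadec and Snobar, 1971].

**Notation and Terminology for Graphical Models** A causal graph $G$ is a DAG with a set $V$ of $n$ observed vertices, and with latent vertices that have no parents. Each $v\in V$ has a finite state space $\Sigma_v$ of size at least two, and $\Omega=\prod_v\Sigma_v$. Latent state spaces are unrestricted. We write $\mathcal M$ for the set of strictly positive observed distributions of models on $G$.

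We write $v\leftrightarrow w$ if $v$ and $w$ share a latent parent. The *C-components* of $W\subseteq V$ are the components of the graph that these edges induce on $W$. We call $W$ *connected* if it has exactly one. A *sink* of $W$ is a vertex of $W$ with no child in $W$. The set $\overline W$ consists of $W$ and its observed parents.

A set is *reachable from $W$* if it arises from $W$ by repeatedly deleting a sink or passing to a C-component. Sets reachable from $V$ are simply *reachable*, and connected reachable sets are *intrinsic*. For reachable $S$, the effect $Q[S]:=P(S\mid\mathbf{do}(V\setminus S))$ is identifiable. We allow the empty intervention, $S=V$.

### 1.1 DESCRIPTION OF RESULTS

An ***ID** expression* for an identifiable effect $P(Y\mid \mathbf{do}(X))$ is a rational map $F$, with denominators that do not vanish on $\mathcal M$, that sends each $P\in\mathcal M$ to the table $(P(\mathbf y\mid\mathbf{do}(\mathbf x)))_{\mathbf x,\mathbf y}$. For $P\in\mathcal M$ and $a:\Omega\to\mathbb R$ with $\mathbb E_P[a]=0$, put

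$$La:=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\log F\big(P\cdot(1+\epsilon a)\big).$$

By Lemma 9 of Gordon et al. [2021], applied to each entry of the table, the condition number is

$$\kappa(F,P)=\max\{\|La\|_\infty:\ \|a\|_\infty\le1,\ \mathbb E_P[a]=0\}.\tag{1}$$

**Definition 1 (Coherence).** An **ID** expression $F$ is *coherent* if every polynomial that vanishes on $\{F(P):P\in\mathcal M\}$ also vanishes at $F(\tilde P)$, for every distribution $\tilde P$ at which $F$ is defined.

Coherence asks only for the equalities satisfied by true answers. Our lower bounds therefore also hold if inequalities are required as well. We start with the example above.

**Theorem 2.** *Let $P$ be uniform on $M_k$. Every coherent **ID** expression $F$ for $P(X\mid\mathbf{do}(S))$ satisfies*
$$\kappa(F,P)\ \ge\ \kappa(f,P)=2k\binom{2k}{k}4^{-k}\sim2\sqrt{k/\pi}.$$

In general the loss is much larger.

**Theorem 3.** *Let $k\ge1$, and let $\ell\ge2$ be even. There are a causal graph with $n=k\ell+4\ell+3k+5$ binary observed vertices and C-components of size at most $3k+1$, a partition $V=X\cup Y$, and a distribution $P\in\mathcal M$ such that:*

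1. *$P(Y\mid X)$ is an **ID** expression for $P(Y\mid\mathbf{do}(X))$, with condition number at most 2 everywhere.*
2. *Every coherent **ID** expression $F$ for this effect has $\kappa(F,P)\ge2^{k\ell/2}/3$.*

Taking $k=1$ gives $\Omega(2^{n/10})$ with C-components of size at most four. Taking $k=\ell$ gives $2^{n/2-O(\sqrt n)}$. The exponent $1/2$ cannot be improved.

**Theorem 4.** *For every causal graph, **ID** expression $F$ and $P\in\mathcal M$, there is a coherent **ID** expression $F'$ for the same effect, possibly depending on $P$, with $\kappa(F',P)\le\sqrt{|\Omega|}\,\kappa(F,P)$.*

We next ask which graphs allow stable coherent identification. Say that $C$ *carries* $A$ if $C$ is connected and

$$\{\text{sinks of }C\}\subseteq A\subseteq\overline C.$$

Let $\mathcal A(S)$ be the family of sets carried by subsets of $S$. These are the parameterizing sets of Evans [2018].

**Definition 5 (Tame graphs).** A sink $u$ of $S$ *dominates* $S$ if $\{u,w\}\in\mathcal A(S)$ for every $w\in\overline S$. The graph $G$ is *tame* if every intrinsic set has a dominating sink.

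**Theorem 6.** *Let $G$ be a causal graph.*

1. *If $G$ is tame, there is a DAG on $V$, without latent vertices, whose model satisfies exactly the same polynomial equations as $\mathcal M$, for all state spaces. Every **ID** expression $F$ has a coherent equivalent $F'$ with $\kappa(F',P)\le2n\,\kappa(F,P)$ for all $P\in\mathcal M$.*
2. *If $G$ is not tame, it has an intrinsic set $S$ with the following property. If all state spaces have size $d=2\cdot16^j$, where $j\ge1$, there is a $P\in\mathcal M$ at which every coherent **ID** expression for $Q[S]$ has condition number at least $d^{1/4}/6$.*

*Tameness can be decided in polynomial time.*

The front-door graph is tame. The graph $X_1\to Y_1\leftrightarrow Y_2\leftarrow X_2$, which describes two randomized treatments with confounded outcomes, is not.

The theorem has a consequence that does not mention stability. Call a formula *elementary* if it is built from marginals of $P$ by products, quotients and sums over variables, in the same way for all state spaces. The output of the **ID** algorithm is elementary. By Lemma 3 of Gordon et al. [2021], the condition number of an elementary formula is bounded independently of the state spaces. Our construction for item 1 takes elementary formulas to elementary formulas, so we obtain the following.

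**Corollary 7.** *Every identifiable effect in $G$ has an elementary formula that is coherent for all state spaces if and only if $G$ is tame.*

**Remark 8.** The lower bounds use only that $F$ is differentiable at $P$ and that, near $P$, it is coherent and is correct on the nested Markov model defined below. They therefore also apply to maximum likelihood fitting of that model. Differentiability cannot simply be dropped: moving $\tilde P$ to a nearest point of the model in relative error costs a factor of at most 2 at points of $\mathcal M$.

## 2 EQUALITY CONSTRAINTS AND PROJECTIONS

We write $\mathbb E$ for the uniform average over $\Omega$, and $\mathbb E_v$ for the uniform average over the coordinate $v$. Densities are relative to the uniform distribution. In particular, $q_W:=Q[W]\prod_{v\in W}|\Sigma_v|$ is the density of $Q[W]$, and $q_V$ is the density of $P$. Tian and Pearl [2002] showed that these functions satisfy:

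* **(T1)** $q_W$ depends only on the coordinates in $\overline W$, and $q_\varnothing=1$.
* **(T2)** $\mathbb E_v\,q_W=q_{W\setminus v}$ for each sink $v$ of $W$.
* **(T3)** $q_W=\prod_Cq_C$, where $C$ ranges over the C-components of $W$.

If $q_S>0$, these identities determine $q_W>0$ for every $W$ reachable from $S$, as a rational function of $q_S$. Indeed, for a C-component $C$ of $W$ they give $q_C=\prod_{v\in C}q_{W_{\le v}}/q_{W_{<v}}$, where the subscripts denote initial segments in a topological order.

The *nested Markov model* $\mathcal N\supseteq\mathcal M$ consists of the positive distributions whose density extends to a family $(q_W)$, indexed by reachable sets, that satisfies (T1)–(T3). Let $\mathcal V$ be the set of real tables that satisfy every polynomial equation valid on $\mathcal M$. We use two published results.

**Fact 9** [Evans, 2018]. *$\mathcal N\subseteq\mathcal V$.*

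**Fact 10** [Evans and Richardson, 2019]. *There is a polynomial map that sends an open subset of a Euclidean space bijectively onto $\mathcal N$. The coordinates of its inverse are conditional probabilities of the tables $Q[S]$, for intrinsic $S$.*

After clearing denominators, a rational identity on $\mathcal M$ extends to $\mathcal V$ wherever both sides are defined. This gives the first two items below. The third follows by clearing denominators in (T1)–(T3), viewed as conditions on $q_S$.

**Observation 11.** *Let $F$ be an **ID** expression.*

1. *If $F$ is for $Q[S]$, with $S$ reachable, it returns the table with density $q_S$ at every point of $\mathcal N$ where it is defined.*
2. *If a rational map $R$ takes values in $\mathcal V$, and is defined and equal to the identity on $\mathcal M$, then $F\circ R$ is a coherent **ID** expression.*
3. *If $F$ is a coherent expression for $Q[S]$, the density of each positive output of $F$ extends rationally to a family satisfying (T1)–(T3) on the sets reachable from $S$.*

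We will need many points of $\mathcal N$. Let $\mathcal H_A$ be the space of functions $h$ that depend only on the coordinates in $A$ and have $\mathbb E_vh=0$ for every $v\in A$. Its dimension is $\prod_{v\in A}(|\Sigma_v|-1)$. The definition of a carrier gives:

$$\text{if $C\subseteq W$ carries $A$ and $v$ is a sink of $W$, then }\ v\in A\iff v\in C.\tag{2}$$

**Lemma 12.** *For $j$ in a finite index set, let $C_j$ carry $A_j$, and let $\phi_j\in\mathcal H_{A_j}$. Define $q_W=\sum_J\prod_{j\in J}\phi_j$, summing over the sets $J$ for which the $C_j$, $j\in J$, are pairwise disjoint subsets of $W$. Then (T1)–(T3) hold.*

*Proof.* (T1) holds because $A_j\subseteq\overline{C_j}$. (T3) holds because each $C_j\subseteq W$ lies in one C-component of $W$. Let $v$ be a sink of $W$. By eq. (2), a product has exactly one factor involving $v$ if one of its carriers contains $v$, and no such factor otherwise. So $\mathbb E_v$ annihilates the products of the first kind and fixes the others. This is (T2). □

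Our source of badly behaved projections is a version of an example of Sobczyk [1941]. Let $\Gamma=\mathbb F_2^m$ with $m$ even, let $N=2^m$, and let $\chi_\gamma(\omega)=(-1)^{\gamma\cdot\omega}$. Put

$$\beta(\gamma)=(-1)^{\gamma_1\gamma_2+\dots+\gamma_{m-1}\gamma_m},\qquad\Lambda=\{\gamma:\beta(\gamma)=-1\}.$$

For a linear operator $T$ on $\mathbb R^\Gamma$, let $\|T\|$ be its $\ell_\infty\to\ell_\infty$ norm, and let $T_\gamma=\frac1N\sum_\omega\chi_\gamma(\omega)(T\chi_\gamma)(\omega)$.

**Lemma 13.** *If $T_\gamma\ge\alpha\ge0$ for $\gamma\notin\Lambda$ and $|T_\gamma|\le\delta$ for $\gamma\in\Lambda$, then $\|T\|\ge(\alpha-\delta)\sqrt N/2$.*

*Proof.* Factoring over pairs of coordinates gives $\sum_\gamma\beta(\gamma)\chi_\gamma(\omega)=\pm\sqrt N$, with the plus sign at $\omega=0$. In particular $|\Lambda|\le N/2$. Hence

$$(\alpha-\delta)\frac N2\le\sum_\gamma\beta(\gamma)T_\gamma=\frac1N\sum_{\omega,\omega'}T(\omega,\omega')\sum_\gamma\beta(\gamma)\chi_\gamma(\omega+\omega')\le\sqrt N\,\|T\|.\qquad\square$$

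## 3 LOWER BOUNDS FOR BINARY VARIABLES

*Proof of Theorem 2.* Let the variables take values $\pm1$, and let $\mathcal E$ be the set of the $2k$ characters $x_i$ and $x_is_i$. A coherent $F$ returns tables of the form $\prod_iK_i(x_i\mid s_i)$, since this form is described by polynomial equations. So the range of $L$ lies in the span of $\mathcal E$. For $\chi\in\mathcal E$, the distribution $P(1+\epsilon\chi)$ lies in $\mathcal M$ and has effect $2^{-k}(1+\epsilon\chi)$. So $L\chi=\chi$.

Following Rudin [1962], average the conjugates of $L$ by all translations of $\{\pm1\}^{2k}$. This does not increase the norm. The result is diagonal in the characters, so it is the orthogonal projection onto the span of $\mathcal E$.

Let $Z=\sum_{\chi\in\mathcal E}\chi$, a sum of $2k$ independent uniform signs. The function $\operatorname{sign}Z$ has mean zero, and its projection takes the value $\mathbb E|Z|$ at the all-ones point. Hence $\kappa(F,P)\ge\mathbb E|Z|=2k\binom{2k}k4^{-k}$. By eq. (20) of Gordon et al. [2021] and symmetry, every entry of $f$ has this condition number. □

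*Proof of Theorem 3.* In the construction, one observed vertex reports the probabilities of a latent variable, and another reports its Fourier coefficients in $\Lambda$. The remaining vertices tie the two together through the steps of a fast Fourier transform.

**The graph.** Let $\Gamma=(\mathbb F_2^\ell)^k$, so that $N=2^{k\ell}$, and list $\mathbb F_2^\ell$ as $w_1,\dots,w_{2^\ell}$. The vertices in $X$, called *inputs*, have no parents. They are the bits of:

* a vector $z=(z_1,\dots,z_k)\in\Gamma$;
* two signs $\theta$ and $c$;
* two labels $x,x'\in\mathbb F_2^\ell\times\{\pm1\}\times\{1,\dots,2^\ell\}$.

The vertices in $Y$, called *outputs*, share one latent parent $U$. Their observed parents are as follows, where $z_{-j}$ omits the block $z_j$.

| Output | Observed parents |
|---|---|
| $B_j$, $0\le j<k$ | $z,\theta,c$ |
| $B_k$ | $z,\theta$ |
| $D_j$, $1\le j\le k$ | $z_{-j},x,c$ |
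| $D'_j$, $1\le j\le k$ | $z_{-j},x',c$ |

There are $k\ell+4\ell+4$ inputs and $3k+1$ outputs. Since the inputs have no parents, the effect is $P(Y\mid X)$. This is a ratio of two marginals, which proves item 1.

**The distribution.** The inputs are uniform, and $U=(\omega,\sigma)$ is uniform on $\Gamma\times\{\pm1\}$. For $0\le j\le k$, define the event

$$E_j(z,\theta)=\Big\{\omega_h=z_h\text{ for all }h>j,\ \text{ and }\ \sigma\prod_{h\le j}\chi_{z_h}(\omega_h)=\theta\Big\}.$$

Write $z^{j\leftarrow w}$ for $z$ with its $j$th block replaced by $w$. Splitting on the value of $\omega_j$ gives the disjoint union

$$E_j(z,\theta)=\bigsqcup_wE_{j-1}\big(z^{j\leftarrow w},\theta\chi_{z_j}(w)\big).\tag{3}$$

Let $B_j$ be the indicator of $E_j(z,\theta)$, except that $B_k=0$ when $z\notin\Lambda$. On the label $x=(t,\vartheta,i)$, let $D_j$ be the indicator of the partial union

$$\bigsqcup_{h\le i}E_{j-1}\big(z^{j\leftarrow w_h},\vartheta\chi_t(w_h)\big).$$

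Define $D'_j$ in the same way from $x'$. Finally, flip each output independently with a small probability $\eta>0$. This defines $P\in\mathcal M$.

**The perturbations.** For $\psi:\Gamma\to\mathbb R$, multiply the joint law of $(U,V)$ by $1+\epsilon c\sigma\psi(\omega)$. The inputs stay uniform. The observed law becomes $P_\epsilon=P(1+\epsilon a)$, where $a$ is the conditional expectation of $c\sigma\psi(\omega)$ given $V$. In particular $\|a\|_\infty\le\|\psi\|_\infty$.

Let $F$ be coherent, and put $\kappa=\kappa(F,P)$. For an output $O$, let

$$[O]:=\mathbb E_P[\,O\cdot La\mid X\,]$$

be the derivative of the probability that $F(P_\epsilon)$ assigns to $O=1$. By coherence, *$[O]$ depends only on the observed parents of $O$.* Define the linear operator

$$(T\psi)(z)=\frac N2\sum_{\theta,c}\theta c\,[B_0](z,\theta,c).$$

Since $P(B_0=1\mid X)\le\frac1{2N}+\eta$, eq. (1) gives $\|T\|\le(1+2N\eta)\kappa$. We now take $\psi=\chi_\gamma$.

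**Frequencies outside $\Lambda$ are kept.** Let $\gamma\notin\Lambda$. We claim that under $P_\epsilon$, the law of any set $J$ of outputs given $X$ depends only on the observed parents of $J$. The only possible further dependence is on $c$, so only $J=\{B_k\}$ needs checking. Before the flips, the change in the probability of $B_k=1$ is

$$\frac{\epsilon c\theta}{2}\,\mathbb I[z\in\Lambda]\cdot\frac1N\sum_\omega\chi_z(\omega)\chi_\gamma(\omega)=0.$$

This proves the claim. Taking $q_W$ to be the conditional density, given $X$, of the outputs in $W$, we see that (T1)–(T3) hold. So $P_\epsilon\in\mathcal N$, and Observation 11 gives $F(P_\epsilon)=P_\epsilon(Y\mid X)$. Hence $[B_0]=(1-2\eta)c\theta\chi_\gamma(z)/(2N)$, and $T_\gamma=1-2\eta$.

**Frequencies in $\Lambda$ are erased.** Let $\gamma\in\Lambda$. Write $\approx$ for equality up to $O(\eta\kappa)$, with a constant depending only on $k$ and $\ell$. Before the flips, the following identities hold for every value of $U$:

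* $D_j=D'_j$, when $x=x'$.
* $D_j=D'_j+B_{j-1}$, when $x=(t,\vartheta,i)$, $x'=(t,\vartheta,i-1)$, $z_j=w_i$ and $\theta=\vartheta\chi_t(w_i)$. For $i=1$ the term $D'_j$ is omitted.
* $B_j=D_j$, when $x=(z_j,\theta,2^\ell)$, by eq. (3). For $j=k$ this requires $z\in\Lambda$.

At the stated inputs, the same identities therefore hold among the $[O]$, up to an error of $3\eta\kappa$. Now $[D_j]$ does not depend on $z_j,\theta,x'$, and $[D'_j]$ does not depend on $z_j,\theta,x$. So the identities can be chained over $i=1,\dots,2^\ell$, giving

$$[B_j](z,\theta,c)\approx\sum_w[B_{j-1}]\big(z^{j\leftarrow w},\theta\chi_{z_j}(w),c\big),$$

where $z\in\Lambda$ if $j=k$. Iterating from $j=k$ down to $j=1$ yields

$$[B_k](\gamma,\theta)\approx\sum_{\omega\in\Gamma}[B_0]\big(\omega,\theta\chi_\gamma(\omega),c\big).$$

Multiply by $\theta c/2$ and sum over $\theta$ and $c$. The right side becomes $T_\gamma$. The left side becomes zero, since it does not depend on $c$. Thus $T_\gamma\approx0$.

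Lemma 13 now gives $(1+2N\eta)\kappa\ge(1-2\eta-O(\eta\kappa))\sqrt N/2$. For $\eta$ small enough in terms of $k$ and $\ell$ alone, this implies $\kappa\ge\sqrt N/3$. □

### 3.1 TIGHTNESS OF THE EXPONENT

*Proof of Theorem 4.* Given a positive distribution, compute the parameters of Fact 10 by fixed elementary formulas, and then apply the polynomial map. This defines a rational map $R_0$ that is the identity on $\mathcal N$ and sends a neighborhood of $P$ into $\mathcal N$. It takes values in $\mathcal V$, because the polynomial map does so on an open set, by Fact 9. Near $P$ we have $R_0\circ R_0=R_0$, so the derivative $\Pi_0$ of $R_0$ at $P$ is a projection.

Give the tables $\delta$ of sum zero the norm $\|\delta/P\|_\infty$. Kadec and Snobar [1971] proved that every $r$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt r$. So there is a projection $\Pi$ with the same range as $\Pi_0$ and norm at most $\sqrt{|\Omega|}$. Put

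$$R(\tilde P)=R_0\Big(R_0(\tilde P)+\Pi\big(\tilde P-R_0(\tilde P)\big)\Big).$$

This map is rational, takes values in $\mathcal V$, and is the identity on $\mathcal M$. Its derivative at $P$ is $\Pi_0(\Pi_0+\Pi-\Pi\Pi_0)=\Pi$. By Observation 11 and the chain rule, $F'=F\circ R$ has the required properties. □

## 4 A DICHOTOMY FOR GENERAL GRAPHS

We now prove Theorem 6. We will repeatedly use the following *union rule*: if $A,A'\in\mathcal A(S)$ both contain a sink $u$ of $S$, then $A\cup A'\in\mathcal A(S)$. Indeed, both carriers contain $u$ by eq. (2), so their union is connected, and it carries $A\cup A'$.

### 4.1 TAME GRAPHS

*Proof of Theorem 6, item 1.* Let $W\neq\varnothing$ be obtained from $V$ by deleting sinks. We first show that some sink of $W$ dominates its C-component.

Choose a dominating sink in each C-component of $W$, and let $u$ be the last of these in a topological order. Suppose $u$ has a child in another C-component $S'$, whose chosen sink is $u'$. Then some $C\subseteq S'$ carries $\{u,u'\}$. The only sink of $C$ is $u'$, and $u$ has a child in $C$. So $u$ is a proper ancestor of $u'$, contrary to its choice. Hence $u$ is a sink of $W$.

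Let $S$ be the C-component of $u$, and put $\pi(u)=\overline S\setminus u$. Starting from $W=V$, delete such a $u$ and repeat until nothing is left. The parent sets $\pi(u)$ define a DAG $G'$. Let $\mathcal M'$ be its set of positive distributions. On $\mathcal N$, the conditional density $q_W/q_{W\setminus u}=q_S/q_{S\setminus u}$ depends only on $\overline S$. Hence $\mathcal N\subseteq\mathcal M'$.

By the union rule, each set $A$ with $u\in A\subseteq\pi(u)\cup\{u\}$ has a carrier. These sets are distinct for distinct $u$, and the dimensions of their spaces $\mathcal H_A$ add up to

$$\sum_u(|\Sigma_u|-1)\prod_{w\in\pi(u)}|\Sigma_w|=\dim\mathcal M'.$$

Apply Lemma 12 with one small $\phi_A\in\mathcal H_A$ for each such $A$. We obtain points of $\mathcal N$ with density $1+\sum_A\phi_A+O(\|\phi\|^2)$. The spaces $\mathcal H_A$ are mutually orthogonal, so by the inverse function theorem these points fill an open subset of the manifold $\mathcal M'$. Since $\mathcal M'$ is parameterized polynomially by its conditional probabilities, Fact 9 gives $\mathcal M\subseteq\mathcal M'\subseteq\mathcal V$. Thus $\mathcal M$ and $\mathcal M'$ satisfy the same equations.

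Finally, let $R(\tilde P)=\prod_u\tilde P(u\mid\pi(u))$. Each entry is a product of $n$ ratios of marginals, so $R$ has condition number at most $2n$. By Observation 11, we may take $F'=F\circ R$. □

### 4.2 OBSTRUCTIONS

An *obstruction* consists of an intrinsic set $S$, a set $A\in\mathcal A(S)$, distinct sinks $u,b$ of $S$ that lie in $A$, and a vertex $y\notin\{u,b\}$, such that

$$A\setminus u\notin\mathcal A(S),\qquad\{u,y\}\notin\mathcal A(S),$$

and either $y\in A$ or $\{b,y\}\in\mathcal A(S)$.

**Lemma 14.** *A graph with no obstruction is tame.*

*Proof.* Let $S$ be intrinsic, with set of sinks $H$. Call distinct $v,w\in\overline S$ *adjacent* if $\{v,w\}\in\mathcal A(S)$. Let $\operatorname{nb}(v)$ consist of $v$ and the vertices adjacent to it.

*Step 1: if $A\in\mathcal A(S)$, and $u\in A\cap H$ is not adjacent to some $y\in A\setminus u$, then $A\setminus u\in\mathcal A(S)$.* Let $C\subseteq S$ carry $A$, and let $S'$ be a minimal intrinsic set with $C\subseteq S'\subseteq S$. Every sink of $S'$ lies in $C$, since otherwise we could delete it and pass to the C-component containing $C$. So $S'$ carries $A$, and $u$ is a sink of $S'$ by eq. (2). Since $S'$ does not carry $\{u,y\}$, it has a sink $b\in A\setminus\{u,y\}$. If $A\setminus u\notin\mathcal A(S)$, then $(S',A,u,b,y)$ is an obstruction.

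*Step 2: for each $w\in\overline S$, the adjacency graph on $H\cup\{w\}$ is connected.* Otherwise, choose $w'\in H$ in a different component from $w$. Every other member of $H$ fails to be adjacent to at least one of $w,w'$. Since $S$ carries $H\cup\{w\}$, Step 1 lets us delete these members one at a time. This gives $\{w,w'\}\in\mathcal A(S)$, a contradiction.

*Step 3: if $u,b\in H$ are adjacent, then one of $\operatorname{nb}(u)$ and $\operatorname{nb}(b)$ contains the other.* Otherwise, choose $x\in\operatorname{nb}(u)\setminus\operatorname{nb}(b)$ and $y\in\operatorname{nb}(b)\setminus\operatorname{nb}(u)$. The union rule gives $A=\{x,u,b\}\in\mathcal A(S)$, and $(S,A,u,b,y)$ is an obstruction.

We finish with the standard argument for finding a universal vertex (cf. Wolk [1962]). Choose $u\in H$ with $\operatorname{nb}(u)$ maximal under inclusion. By Step 3, every $b\in H\cap\operatorname{nb}(u)$ has $\operatorname{nb}(b)\subseteq\operatorname{nb}(u)$. Step 2 then gives first $H\subseteq\operatorname{nb}(u)$, and next $\overline S\subseteq\operatorname{nb}(u)$. So $u$ dominates $S$. □

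To use an obstruction, we need a model for each set in $\mathcal A(S)$ and a constraint for each set outside it. The first comes from a parity construction of the kind used by Shpitser and Pearl [2006] and Evans [2018, 2021].

**Lemma 15.** *Let $C$ carry $A$, let $r\in C$, and let $K$ be a finite vector space over $\mathbb F_2$. Suppose that in a model on $G$, the mechanism at $r$ can compute a value $\zeta\in K$. Using fresh randomness, we can give each vertex $v$ a new coordinate $\xi_v\in K$ such that, given all the earlier variables, $\xi$ is uniform subject to $\sum_{v\in A}\xi_v=\zeta$.*

*Proof.* Place independent uniform latent elements of $K$ on the edges of a bidirected spanning tree of $C$. For $v\in C$, let $e_v$ be the sum of the elements on the edges at $v$, plus $\zeta$ if $v=r$. For $v\notin C$, let $e_v$ be independent and uniform. Then $e$ is uniform subject to $\sum_{v\in C}e_v=\zeta$.

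Each $w$ in the symmetric difference $C\triangle A$ has a child in $C$. Choose one, call it $\operatorname{ch}(w)$, and set

$$\xi_v=e_v+\sum_{w:\ \operatorname{ch}(w)=v}\xi_w.$$

The map $e\mapsto\xi$ is triangular, hence bijective. Moreover $\sum_{v\in C}e_v=\sum_{v\in C}\xi_v+\sum_{w\in C\triangle A}\xi_w=\sum_{v\in A}\xi_v$. □

**Lemma 16.** *Let $q_W(\epsilon)$ be differentiable in $\epsilon$ and satisfy (T1)–(T3) on the sets $W$ reachable from $W_0$. Write $q_W$ and $\dot q_W$ for the value and derivative at $0$. Let $B\notin\mathcal A(W_0)$ contain a sink $z$ of $W_0$, and let $h\in\mathcal H_B$. Suppose that for all these $W$ we have $\mathbb E_z[hq_W]=0$, and that $q_W=1$ whenever $z\notin W$. Then $\mathbb E[h\dot q_{W_0}]=0$.*

*Proof.* We show that $\mathbb E[h\dot q_W]=0$ by induction on $|W|$. If $B\not\subseteq\overline W$, this follows from (T1). So assume $B\subseteq\overline W$, which forces $z\in W$.

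If $W$ is connected, it has a sink $v\notin B$, because it does not carry $B$. By (T2), $\mathbb E[h\dot q_W]=\mathbb E[h\dot q_{W\setminus v}]=0$.

Otherwise, let $C$ be the C-component of $z$ in $W$. By (T3), $\dot q_W=\dot q_C+q_C\sum_{C'\ne C}\dot q_{C'}$. The first term contributes zero by induction. No $\dot q_{C'}$ depends on $z$, so the others contribute zero because $\mathbb E_z[hq_C]=0$. □

### 4.3 GRAPHS THAT ARE NOT TAME

*Proof of Theorem 6, item 2.* By Lemma 14, there is an obstruction $(S,A,u,b,y)$. Let $C\subseteq S$ carry $A$. Take $\Gamma=\mathbb F_2^{2j}$ and $N=4^j$, and put $\eta=N^{-1/2}$ and $\rho=1-\eta$. Each vertex $v$ takes values $(t_v,\omega_v,\sigma_v)\in\Gamma\times\Gamma\times\{\pm1\}$, so that $d=2N^2$. There are two cases.

* *Case I: $y\in A$.* Put $s=y$ and $\tau=1$.
* *Case II: $y\notin A$.* Let $C'\subseteq S$ carry $\{b,y\}$. Put $s=b$ and $\tau=\eta+\rho N\,\mathbb I[t_b=t_y]$.

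In Case II, $b$ holds a noisy copy of $t_y$, a device due to Fritz [2012]. By eq. (2), we have $u,b\in C$, $b\in C'$ and $u\notin C'$. Let $P$ have density

$$p=\tau\,(1+\rho\phi),\qquad\text{where}\quad\phi=\mathbb I[t_s\in\Lambda]\prod_{v\in A}\sigma_v\,\chi_{t_s}(\omega_v).$$

**The distribution $P$ lies in $\mathcal M$.** It is positive, and we generate it in three rounds.

1. In Case I, draw $t$ uniformly. In Case II, use Lemma 15 with $C'$ to make $t_b+t_y$ zero with probability $\rho$, and uniform otherwise. Then $t$ has density $\tau$.
2. Since $s\in\overline C$, some $r\in C$ is $s$ or a child of $s$. Let $r$ draw a uniform $\zeta\in\Gamma$, and use Lemma 15 to arrange $\sum_{v\in A}\omega_v=\zeta$. Then $\omega$ is uniform and independent of $t$.
3. Let $r$ draw a sign with mean $\rho\,\mathbb I[t_s\in\Lambda]\chi_{t_s}(\zeta)$, and use Lemma 15 to make $\prod_{v\in A}\sigma_v$ equal to it. Then $\sigma$ has conditional density $1+\rho\phi$.

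Let $F$ be a coherent expression for $Q[S]$, and put $\kappa=\kappa(F,P)$. For $\psi:\Gamma\to\mathbb R$, consider the perturbation $a=\sigma_u\psi(\omega_u)$. It has mean zero under $P$, because $\tau a$ is odd in $\sigma_u$ and $\tau\phi a$ is odd in $\sigma_b$. Define

$$(T\psi)(w)=\mathbb E_P[\,\sigma_u\,La\mid\omega_u=w\,],$$

so that $\|T\|\le\kappa$. From now on, take $a=\sigma_u\chi_\gamma(\omega_u)$. Since $\omega_u$ is uniform under $P$, we have $T_\gamma=\mathbb E_P[a\cdot La]$.

**Frequencies outside $\Lambda$ are kept.** Let $\gamma\notin\Lambda$. The function $\phi a$ is odd in $\sigma_v$ for each $v\in A\setminus u$. It involves $u$ only through $\chi_{t_s+\gamma}(\omega_u)$, and $t_s\ne\gamma$ wherever $\phi\neq0$. So $\phi a\in\mathcal H_A$. Apply Lemma 12 to the following terms, omitting the last two in Case I.

| Term | Space | Carrier |
|---|---|---|
| $\epsilon a$ | $\mathcal H_{\{u\}}$ | $\{u\}$ |
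| $\rho\phi(1+\epsilon a)$ | $\mathcal H_A$ | $C$ |
| $\tau-1$ | $\mathcal H_{\{b,y\}}$ | $C'$ |
| $\rho(\tau-1)\phi(1+\epsilon a)$ | $\mathcal H_{A\cup\{y\}}$ | $C\cup C'$ |

The only disjoint pair of carriers is $\{u\},C'$. Hence $q_V=q_S=p(1+\epsilon a)$. So $P(1+\epsilon a)\in\mathcal N$ for small $\epsilon$, and Observation 11 gives $La=a$. Thus $T_\gamma=1$.

Setting $\epsilon=0$ also gives the family that belongs to $P$ itself:

$$q_S=p,\qquad q_W=1\ \text{ if }b\notin W,\qquad q_W\in\{1,\tau\}\ \text{ if }u\notin W.\tag{4}$$

**Frequencies in $\Lambda$ are erased.** Let $\gamma\in\Lambda$. By Observation 11, the output $F(P(1+\epsilon a))$ extends to a differentiable family $q_W(\epsilon)$ that satisfies (T1)–(T3). It agrees with eq. (4) at $\epsilon=0$, and $\dot q_S=p\cdot La$. Consider

$$h_1=a\,\big(N\,\mathbb I[t_y=\gamma]-1\big)\in\mathcal H_{\{u,y\}},$$

$$h_2=\mathbb I[t_s=\gamma]\,\phi\,a=\mathbb I[t_s=\gamma]\prod_{v\in A\setminus u}\sigma_v\chi_\gamma(\omega_v)\in\mathcal H_{A\setminus u}.$$

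By eq. (4), Lemma 16 applies to $h_1$ with $W_0=S\setminus b$ and $z=u$. It applies to $h_2$ with $W_0=S\setminus u$ and $z=b$, because $h_2$ and $h_2\tau$ are odd in $\sigma_b$. Since $h_1$ does not involve $b$ and $h_2$ does not involve $u$, (T2) then gives $\mathbb E[h_1\dot q_S]=\mathbb E[h_2\dot q_S]=0$. These two equations say that

$$T_\gamma=N\,\mathbb E_P\big[a\,La\cdot\mathbb I[t_y=\gamma]\big],\qquad0=N\,\mathbb E_P\big[a\,La\cdot\phi\,\mathbb I[t_s=\gamma]\big].$$

Under $P$, the indicators $\mathbb I[t_y=\gamma]$ and $\mathbb I[t_s=\gamma]$ differ with probability at most $2\eta/N$. Also $\mathbb E_P[(1-\phi)\,\mathbb I[t_s=\gamma]]=\eta/N$. Subtracting the equations and using $|a\,La|\le\kappa$, we get $|T_\gamma|\le3\eta\kappa$.

Lemma 13 now gives $\kappa\ge(1-3\eta\kappa)\sqrt N/2=(\sqrt N-3\kappa)/2$. Hence $\kappa\ge\sqrt N/5\ge d^{1/4}/6$. □

**Deciding Tameness** Let $u$ be a sink of a connected set $S$. To test whether $\{u,w\}\in\mathcal A(S)$, repeatedly delete a sink outside $\{u,w\}$ and pass to the C-component of $u$. Every carrier of $\{u,w\}$ survives these steps. So a carrier exists exactly when the final set $C$ has $w\in\overline C$.

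Now, starting from $V$, repeatedly delete any sink that dominates its C-component. If $G$ is tame, Section 4.1 shows that this empties the graph. Conversely, if the graph is emptied, the construction in Section 4.1 gives coherent expressions whose condition numbers are bounded independently of the state spaces. By item 2, $G$ is then tame. The procedure runs in polynomial time, which completes the proof of Theorem 6.

## 5 CONCLUSION

Choosing among equivalent **ID** expressions involves a trade-off between numerical stability and respect for the constraints of the graph. On tame graphs, enforcing the constraints costs a factor of at most $2n$. On every other graph, no bound in terms of the graph alone is possible. For binary variables the cost can be $2^{n/2-o(n)}$, even for a randomized experiment.

Several quantitative questions remain. We have not optimized the exponent $1/4$ in Theorem 6, or the exponent $1/10$ for C-components of size four. The expression in Theorem 4 depends on $P$, and we do not know whether a single expression achieves a comparable bound throughout $\mathcal M$. Finally, the distributions in Theorems 3 and 6 have nearly deterministic mechanisms. It would be useful to know the price of coherence when all conditional probabilities are bounded away from zero.
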